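# MINIMAX SMOOTHING OF A BAND-LIMITED SIGNAL SUBJECT TO GROSS ERRORS AT RANDOM TIMES: THE CRITICAL SAMPLING RATE

Claude

*Autonomous unpublished manuscript*

## SUMMARY

A stationary Gaussian signal of variance $V$, whose spectrum fills the band with Nyquist rate $\kappa$, is observed in $N(0,1)$ noise. It is sampled at rate one, either regularly or at Poisson times. Each sample independently goes bad with probability $\varepsilon$. A bad sample is lost, or carries an independent error of unknown law, or is replaced by an opponent. In the last two cases $\varepsilon<1/2$. For independent errors, regular sampling must have a random jitter, which may be arbitrarily small. We

(1) Show that the minimax mean squared error is $V^{(1-\alpha)^++o(1)}$ as $V\to\infty$, with $\alpha$ given by an explicit equation.

(2) Find the critical $\kappa$ below which this error is bounded and above which it grows like a power of $V$. For Poisson sampling with losses or independent errors, the critical rate of good samples is $\pi/(4-\pi)\approx3.66$ times the Nyquist rate.

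(3) Construct, for $\kappa$ below the critical value, a smoother whose risk is bounded uniformly over deterministic band-limited signals and over the contamination.

## I. THE PROBLEM

Bickel (1982) studied a single normal observation which is left alone with probability $\lambda$ and is otherwise shifted by an unknown amount. He showed that the resulting minimax problem is equivalent to one that arose in Mallows' (1980) theory of robust smoothing. Later work on that problem includes Johnstone (1994) and Koenker and Gu (2026).

Estimating the shift is the same as estimating the Gaussian component, so Bickel's problem is that of cleaning a white Gaussian sequence. There the minimax error is a fixed fraction of the variance of the sequence. The purpose of a smoother is to do better by using dependence. We ask how much oversampling it takes before the error stays bounded, however large the signal and the outliers may be.

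Let $s$ be a centered stationary Gaussian process on $\mathbb R$. Its spectral density is $V$ times a fixed even probability density, continuous and positive on $(-\pi\kappa,\pi\kappa)$ and zero elsewhere. The sampling times are known, are independent of $s$, and follow one of two designs.

* *Regular:* the times are $n+\xi_n$, $n\in\mathbb Z$, where the $\xi_n$ are i.i.d. in $[-\frac14,\frac14]$, possibly all zero.
* *Poisson:* the times form a Poisson process of rate one.

Independently of everything else, each sample is *good* with probability $\lambda$ and *bad* with probability $\varepsilon=1-\lambda\in(0,1)$. At a good time we see $Y_t=s(t)+Z_t$, with independent $N(0,1)$ errors $Z_t$. There are three models for the bad samples.

* **(M)** They are missing.
* **(I)** Their errors are independent with an unknown law $G$. It makes no difference to our results whether $G$ is arbitrary, as in Huber (1964), or a normal location mixture, as in Mallows' problem.
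* **(A)** Their values are chosen by an opponent who sees everything.

In (I) and (A) we are not told which samples are bad. We assume throughout:

$$\begin{gathered}\varepsilon<\tfrac12\ \text{ in (I) and (A);}\\ \xi_n\text{ has a bounded density in (I) with the regular design.}\end{gathered}\tag{1.1}$$

A smoother $\hat s$ may use the whole record. The minimax risk is

$$\rho(V)=\inf_{\hat s}\ \sup\ E\int_0^1(\hat s(x)-s(x))^2dx,$$

where the supremum is over $G$ in (I) and over opponents in (A).

Write $z=x+iy$. Let $\mathcal B$ be the class of entire functions, real on $\mathbb R$, that are $O((1+|z|)^2e^{\pi\kappa|y|})$. The paths of $s$ lie in $\mathcal B$. Indeed $E|s(z)|^2\le Ve^{2\pi\kappa|y|}$, so $|s(z)|^2e^{-2\pi\kappa|y|}(1+|z|)^{-4}$ is a.s. integrable over the plane, and the mean value inequality gives the bound.

Section II states the results and relates them to earlier work. Section III proves the lower bound and section IV the upper bound.

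## II. THE CRITICAL RATE AND THE CONNECTION TO EARLIER WORK

For a weight $v\ge0$ define the *score* $\chi_t(v)$ of the sample at $t$ as follows.

* In (M) and (I), it is $v$ if the sample is good and $0$ if it is bad.
* In (A), it is $v\wedge v_0$ if the sample is good and $-(v\wedge v_0)$ if it is bad, where $v_0=\frac12\log(\lambda/\varepsilon)$.

Put $\mu(v)=Ee^{-\chi_t(v)}$ and

$$\ell=-\log\mu\quad\text{(regular design)},\qquad \ell=1-\mu\quad\text{(Poisson design)}.$$

In every case $\ell$ is bounded, nondecreasing, concave and $C^1$, with $\ell(0)=0$. Let

$$\beta(a)=\frac2\pi\int_0^\infty\frac{\ell'(2au)}{\cosh u}\,du.\tag{2.1}$$

As $a$ goes from $0$ to $\infty$, $\beta$ decreases strictly and continuously from $\ell'(0)$ to $0$. Define $\alpha$ by $\beta(\alpha)=\kappa$ if $\kappa<\ell'(0)$, and put $\alpha=0$ otherwise. Let $\kappa^*=\beta(1)$.

**Theorem 2.1.** *For either design and each of the three models, under (1.1),*

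$$\rho(V)=V^{(1-\alpha)^++o(1)}\qquad\text{as }V\to\infty .$$

*In particular $\rho(V)$ grows like a positive power of $V$ if $\kappa>\kappa^*$. If $\kappa<\kappa^*$, then $\rho(V)$ is bounded.*

The upper bound comes from a result which makes no use of the law of the signal.

**Theorem 2.2.** *Assume (1.1) and let $0<a_0<\alpha$. There are a smoother $\hat s$ and a constant $C$ such that, for every fixed $s\in\mathcal B$ and every $G$ or opponent,*

$$P\Big\{\sup_{[0,1]}(\hat s-s)^2>x\Big\}\le Cx^{-a_0},\qquad x>0 .$$

### The Critical Values

Put $r=e^{-u}$ in (2.1). In models (M) and (I) we get

$$\kappa^*=\Big(\frac4\pi-1\Big)\lambda\quad\text{(Poisson)},\qquad
\kappa^*=\frac{\lambda-\frac4\pi\sqrt{\varepsilon\lambda}\,\arccos\sqrt\varepsilon}{\lambda-\varepsilon}\quad\text{(regular)},$$

the second being read as its limit at $\varepsilon=\frac12$. In model (A), with $r_0=(\varepsilon/\lambda)^{1/4}$,

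$$\kappa^*=\frac4\pi\int_{r_0}^1\frac{\lambda r^2-\varepsilon r^{-2}}{1+r^2}\,dr\quad\text{(Poisson)},\qquad
\kappa^*=\frac4\pi\int_{r_0}^1\frac{r^4-r_0^4}{r^4+r_0^4}\,\frac{dr}{1+r^2}\quad\text{(regular)}.$$

TABLE I. *The Critical Value $\kappa^*$*

| $\varepsilon$ | Regular, (M) or (I) | Regular, (A) | Poisson, (M) or (I) | Poisson, (A) |
|---|---|---|---|---|
| .001 | .939 | .675 | .273 | .266 |
| .01 | .820 | .455 | .271 | .237 |
| .05 | .641 | .252 | .260 | .173 |
| .10 | .529 | .158 | .246 | .124 |
| .25 | .345 | .045 | .205 | .042 |

Counting degrees of freedom, in the spirit of Landau (1967), suggests the thresholds $1-\varepsilon$ in (M) and $1-2\varepsilon$ in (A). These are the values of $\ell'(0)$, at which $\alpha$ reaches $0$. Bounded risk requires far more. For regular sampling and small $\varepsilon$, $1-\kappa^*$ is asymptotic to $2\varepsilon^{1/2}$ in (M) and (I), and to about $1.89\,\varepsilon^{1/4}$ in (A).

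Models (I) and (A) have the same minimax risk in Bickel's problem, but here they separate. Under (1.1), independent outliers at unknown times have the same exponent as known losses.

### Smoothers of Huber Type

Huber's score $\psi_m(x)=\max(-m,\min(x,m))$ gives a good rule for one observation. It fails here, in (I) and (A), for every $\kappa$ and $\varepsilon$.

Suppose $\hat s\in\mathcal B$ commutes with integer shifts and satisfies the estimating equation $\sum_t\psi_m(Y_t-\hat s(t))g(t)=0$ for $g(x)=x^{-2}\sin^2(\pi\kappa x/2)$, with $m$ fixed. Let the bad errors be $N(\sqrt V,1)$. For a large fixed $N$, the following has positive probability not depending on $V$: the samples in $[-N,N]$ carry more than half of $\sum g(t)$, and all are bad with errors above $\sqrt V-1$. The equation then forces $\hat s-s>\sqrt V-1-m$ at one of them. Every member of $\mathcal B$ equals its convolution with a fixed Schwartz function. So by the Cauchy–Schwarz inequality and stationarity, the risk is at least a constant times $V$ for large $V$.

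**Notes:**

(1) The closest earlier work known to us concerns model (M). Nordio, Chiasserini and Viterbo (2008) found numerically that the mean squared error of least squares reconstruction from random samples diverges well before the sampling rate falls to the Nyquist rate. Tucci and Whiting (2014) studied the smallest singular value of the associated Vandermonde matrices. Haikin and Zamir (2016) discussed noise amplification under random erasures. We know of no earlier determination of $\kappa^*$ or $\alpha$, even in this model.

(2) Donoho and Logan (1992) recover band-limited signals from outliers that are sparse in every window, a condition which random outliers violate a.s. Chen et al. (2022) use model (A) for Kalman filtering. Donoho and Montanari (2015) found a different variance breakdown, that of Huber's regression estimate for Gaussian designs.

(3) The proofs borrow several ideas. Rakhmanov (1996) used constrained potential problems for polynomials that are small on a discrete set. The duality in Lemma 4.2 is that of Edwards (1966), applied in function theory by Khabibullin (1991) and Cole and Ransford (1997). Lemma 4.1 is a subordination argument like those used for conjugate functions (Davis, 1974). The choice of level in the smoother resembles Lepski's (1990) method. The treatment of (I) uses sample compression (Littlestone and Warmuth, 1986).

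(4) Two cases remain open. At $\kappa=\kappa^*$ we prove $\rho(V)=V^{o(1)}$ but do not decide boundedness. For (I) on the grid without jitter, our proofs show only that the growth of $\rho$ lies between the rates for (M) and (A). Also, the smoother of Theorem 2.2 is defined by an exhaustive search and is not a practical algorithm.

## III. THE LOWER BOUND

Let $h_0(x)=\operatorname{arcsech}|x|$ for $|x|<1$, and $h_0(x)=0$ otherwise. The set $\{h_0>u\}$ has length $2/\cosh u$, so

$$\int\ell(2ah_0(x))\,dx=2a\pi\beta(a).\tag{3.1}$$

We need a signal that is large at $0$ and nearly invisible at the good times.

**Lemma 3.1.** *Let $0<\kappa'<\kappa$ and $L\ge2$, and let $T\subset(-L,L)$ be finite. There is an entire function $g$, real on $\mathbb R$ and of exponential type at most $\pi\kappa'+3/L$, such that*

$$|g(0)|=\exp\Big\{\pi\kappa'L-\sum_{t\in T}h_0(t/L)\Big\},\tag{3.2}$$

$$|g(x)|\le CL^2\min(1,L^2/x^2)\quad\text{for real $x$ with }x\in T\text{ or }|x|\ge L.\tag{3.3}$$

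*Here $C$ depends only on $\kappa$.*

### Proof of the Lower Bound in Theorem 2.1 from Lemma 3.1

Fix $a>\alpha$ and $\kappa'\in(\beta(a),\kappa)$. We show that $\rho(V)\ge V^{1-a-o(1)}$.

*A rare configuration.* Let $v_t=2ah_0(t/L)$, and let $P$ be the law of the times and labels. Define $Q$ by

$$\log\frac{dQ}{dP}=-\sum_t\chi_t(v_t)+\begin{cases}\sum_t\ell(v_t)&\text{(regular)},\\ \int\ell(v_t)\,dt&\text{(Poisson)}.\end{cases}$$

Under $Q$ the labels are independent given the times. In the Poisson case the times are Poisson with intensity $\mu(v_t)\le1$.

In (M) and (I), let $\Gamma$ be the set of good times.

In (A), a sample at $t$ is bad with $Q$-probability $q_t\le\frac12$. Draw a second labelling by calling every bad sample good, and calling each good sample bad with probability $q_t/(1-q_t)$. Under $Q$ the two labellings are exchangeable, and their bad sets are disjoint. Let $\Gamma$ be the set of times that are good in both.

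In all cases $\Gamma$ has $Q$-density $\ell'(v_t)$ near $t$, and the mean score per unit time is $v_t\ell'(v_t)$. The functions $\ell(v)$, $v\ell'(v)$ and $v^2\ell'(v)$ are bounded, as are the scores in (A). Let $g$ be given by Lemma 3.1 with $T=\Gamma\cap(-L,L)$, and put $J=\int h_0\,\ell'(2ah_0)\,dx$. By Chebyshev's inequality and (3.1), in $Q$-probability as $L\to\infty$,

$$\frac1L\log\frac{dQ}{dP}\to2a(\pi\beta(a)-J),\qquad \frac1L\log|g(0)|\to\pi\kappa'-J.$$

The first limit is nonnegative because $\ell$ is concave. Choose $c$ with $\pi\beta(a)-J<c<\pi\kappa'-J$, and let $L=\lceil(2c)^{-1}\log V\rceil$. Let $\mathcal E$ be the event that

$$\frac{dQ}{dP}\le V^a,\qquad g(0)^2\ge V,\qquad\sum_t\min(1,L^4/t^4)\le L^{3/2},$$

where in (A) the first condition is imposed on both labellings. Then $Q(\mathcal E)\to1$.

For large $L$ the spectrum of $g$ lies in a fixed compact part of $(-\pi\kappa,\pi\kappa)$, so $\|g\|_\infty^2\le\kappa\|g\|_2^2$. On $\mathcal E$ rescale $g$ so that $\|g\|_2^2=VL^{-6}$. The scale factor is at most $\kappa^{1/2}L^{-3}$. By (3.3), uniformly on $\mathcal E$,

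$$\sum_{t\in\Gamma}g(t)^2+\frac1V\sum_tg(t)^2+\frac{\|g\|_2^2}V\to0,\qquad\int_{-L}^Lg^2\ge\tfrac12VL^{-6}.\tag{3.4}$$

*Two explanations of the same data.* Condition on the times and labels, and work on $\mathcal E$.

In (M), adding $g$ to $s$ and subtracting $g(t)$ from each observed error leaves the data unchanged. The same is true in (I), where we take $G=N(0,V)$.

In (A), the opponent draws the second labelling and a random sign $\eta$, and reports $s(t)+Z_t+\eta g(t)$ at the bad times. Now exchange the labellings, add $\eta g$ to $s$, subtract $\eta g(t)$ from $Z_t$ for $t\in\Gamma$, and reverse $\eta$. Again the data are unchanged. The exchange of labellings and signs preserves $Q$, $\mathcal E$ and $g$.

In each case we have translated the Gaussian vector of signal and errors. By (3.4), the Cameron–Martin norm of the translation is at most $1$ for large $V$. The minimum of the Gaussian law and its translate therefore has mass at least $2\Phi(-\frac12)>\frac12$. In $L^2(-L,L)$ we also have

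$$\|\hat s-s\|^2+\|\hat s-s\mp g\|^2\ge\tfrac12\|g\|^2 .$$

Hence the average of the two conditional risks on $[-L,L]$ is at least $VL^{-6}/16$.

The integer translates of a smoother with maximum risk $r$ on $[0,1]$ give a smoother with maximum risk at most $2Lr$ on $[-L,L]$. Since $P\ge V^{-a}Q$ on $\mathcal E$,

$$2L\,\rho(V)\ge V^{-a}\,Q(\mathcal E)\,VL^{-6}/16 .$$

Letting $a\downarrow\alpha$ proves the bound for $\alpha\le1$. For $\alpha>1$ we need only that $\rho(V)$ stays away from $0$. This follows from the same two-point argument with a small fixed $g$, when all samples are observed with $N(0,1)$ errors. ∎

### Proof of Lemma 3.1

Let $\Omega$ be the plane slit along $\{x\in\mathbb R:|x|\ge L\}$. On $\Omega$ put $w=\sqrt{L^2-z^2}$, with $\operatorname{Re}w>0$. The map $\zeta=z/(L+w)$ takes $\Omega$ conformally onto the unit disc, and $|\zeta(t)|=e^{-h_0(t/L)}$ on $(-L,L)$. Put

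$$f(z)=e^{\pi\kappa'w}\prod_{t\in T}\frac{\zeta(z)-\zeta(t)}{1-\zeta(t)\zeta(z)} .$$

Then $f$ vanishes on $T$, $|f(0)|$ is the right side of (3.2), and $|f(z)|\le e^{\pi\kappa'(L+|z|)}$. From $|L^2-z^2|^2=(x^2-L^2+y^2)^2+4L^2y^2$ we get

$$(\operatorname{Re}w)^2\le(L^2-x^2)^++y^2+L|y| .$$

So $|f|\le e^{2\pi\kappa}$ within distance $1/L$ of the slits.

Take a smooth cutoff $\vartheta$, symmetric about $\mathbb R$, which is $0$ within $1/(2L)$ of the slits and $1$ beyond $1/L$, with $|\nabla\vartheta|\le4L$. With $dA$ denoting area, set

$$g_1(z)=\vartheta(z)f(z)-\frac1\pi\int f(\xi)\,\bar\partial\vartheta(\xi)\,\frac z{\xi(z-\xi)}\,dA(\xi).$$

The kernel is $(z-\xi)^{-1}+\xi^{-1}$, so $\bar\partial g_1=0$. By symmetry $g_1$ is real on $\mathbb R$. The integrand is supported in $\{|\operatorname{Im}\xi|\le1,\ |\xi|\ge1\}$, and the integral of $|\xi|^{-1}|z-\xi|^{-1}$ over this set is bounded in $z$. Hence $|g_1-\vartheta f|\le CL|z|$. The function $g(z)=g_1(z)\,[\sin(z/L)/(z/L)]^3$ has all the stated properties. ∎

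## IV. THE UPPER BOUND

Given $0<a_0<\alpha$, fix constants $a,b,\gamma$ and an integer $D\ge3$ such that

$$a<\alpha,\qquad 2a_0+\frac1D<b<2a,\qquad 0<\gamma<1,\qquad\kappa_1:=\gamma\beta(a)>\kappa .$$

For a measure $\nu$ write $p_\nu(z)=\int\log|z-x|\,d\nu(x)$. Let

$$p_*(z)=2+\int_{-1}^1\log|z-x|\,dx,$$

so that $p_*\ge p_*(0)=0$. Fix $R\ge1$ with $(\kappa_1-\kappa)p_*\ge1$ on $|z|=R$, and let $K=\{|z|\le R\}$.

We need three lemmas. The first shows that no other profile improves on the profile $h_0$ of section III.

**Lemma 4.1.** *Let $\omega$ be a probability measure on $K$. Suppose that $h(x)=\int\log|1-\xi/x|\,d\omega(\xi)$ is nonnegative and integrable on $\mathbb R$. Then*

$$\int\ell(2ah)\,dx\ge2a\beta(a)\int h\,dx .$$

**Lemma 4.2.** *Let $\sigma$ be a measure on $[-R,R]$ with bounded density. Suppose that*

$$\int f\,d\sigma\ge\gamma\int\ell(f)\,dx-b\quad\text{for all nonnegative }f\in L^1[-R,R].\tag{4.1}$$

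*Then there is a continuous $\varphi\ge0$ on $K$ such that $\varphi-p_\sigma$ is superharmonic inside $K$,*

$$\varphi(0)<1,\qquad\text{and}\qquad\varphi\ge1+\pi\kappa|y|\ \text{ on }\partial K .$$

Call a set *$d$-separated* if its points are at least $d$ apart. We say that sets $T_j\subset[-Rj,Rj]$ have *profile* $\sigma$ if $j^{-1}\sum_{t\in T_j}\delta_{t/j}\to\sigma$ weakly. Here $j$ may run through any increasing sequence of integers. All $o(1)$ terms below are uniform.

**Lemma 4.3.** *Let the sets $T_j$ be $d$-separated with profile $\sigma$. Let $\varphi$ be continuous on $K$, with $\varphi-p_\sigma$ superharmonic inside. Let $f_j$ be entire and real on $\mathbb R$, and suppose that $u_j(z)=j^{-1}\log|f_j(jz)|$ is bounded above on $K$ uniformly in $j$. Let $F_j$ be either $f_j$ or a real antiderivative of $f_j$. If, for a constant $c$,*

$$u_j\le\varphi+c+o(1)\ \text{ on }\partial K,\qquad|F_j(t)|\le e^{j(\varphi(t/j)+c+o(1))}\ \text{ on }T_j,$$

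*then $u_j\le\varphi+c+o(1)$ on $K$.*

### The Smoother

We first make the times separated. Let $\tau=(1-\gamma)/2$. In the Poisson design retain only the first sample, if there is one, in each cell $[i\tau,\,i\tau+\tau(1-\tau))$, $i\in\mathbb Z$. A cell is occupied with probability at least $\gamma\tau$. In the regular design retain every sample. The retained times are $\tau^2$-separated.

Choose nonnegative functions $e_1,e_2,\dots$ supported in $[-R,R]$ and dense among the nonnegative members of $L^1[-R,R]$. Arrange that $e_i$ has Lipschitz constant at most $i$.

An *explanation* is a pair $(\tilde s,\tilde\Lambda)$, where $\tilde s\in\mathcal B$ and $\tilde\Lambda$ is a set of retained times, declared good. The other retained times are declared bad, and $\tilde\chi_t$ denotes the resulting scores. The *true* explanation is $(s,\Lambda)$, where $\Lambda$ is the set of good retained times. In (M) we require $\tilde\Lambda=\Lambda$.

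An explanation *passes test* $(j,n)$ if:

(a) $|Y_t-\tilde s(t)|\le j$ for all $t\in\tilde\Lambda$ with $|t-n|\le j^2$;

(b) for all $i\le\sqrt j$, with the sum over retained times,
$$\frac1j\sum_t\tilde\chi_t\Big(e_i\Big(\frac{t-n}j\Big)\Big)\ge\gamma\int\ell(e_i)\,dx-b;$$

(c) in model (I), $\tilde\Lambda$ contains more than half of the retained times with $|t-n|\le j^2$.

An explanation has *level* $k$ if it passes the tests for all integers $j\ge k$ and $|n|\le e^{j/D}$. It then also has every higher level.

Let $\hat s$ be the signal of an explanation of the smallest possible level $k\ge1$, and let $\hat s=0$ if there is none. All the conditions are Borel, so the choice can be made universally measurable by the Jankov–von Neumann selection theorem.

### Proof of Theorem 2.2 from Lemmas 4.2 and 4.3

**Claim 4.1.** *The true explanation fails to have level $k$ with probability at most $e^{-(b-1/D+o(1))k}$.*

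Conditions (a) and (c) fail with probability $O(e^{-cj^2})$ for some $c>0$. For (c) this uses $\lambda>\frac12$. For (b), we have

$$E\exp\Big\{-\sum_t\chi_t\Big(e_i\Big(\frac{t-n}j\Big)\Big)\Big\}\le\exp\Big\{-\gamma j\int\ell(e_i)\,dx+O(\sqrt j)\Big\}.$$

Indeed, in the regular design each sample contributes a factor $e^{-\ell}$. In the Poisson design each cell contributes at most $1-\gamma\tau\min\ell$, the minimum being over the cell. The error in the Riemann sum is $O(\sqrt j)$.

By Markov's inequality, (b) fails with probability at most $e^{-bj+O(\sqrt j)}$. Summing over $n$ and $j$ proves the claim.

*A reduction.* Let $f\in\mathcal B$, and suppose that the inequality

$$|f(x)|\le e^k(1+|x|)^D\qquad(x\in\mathbb R)\tag{4.2}$$

fails. Let $x^*$ maximize $|f(x)|(1+|x|)^{-D}$, and put $j=\lfloor\log|f(x^*)|\rfloor$ and $n=\lfloor x^*\rfloor$. Then $j\ge k$ and $|n|\le e^{j/D}$, so $(j,n)$ is one of the tests for level $k$.

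On the real line, $|f(x^*+x)|\le e^{j+1}(1+|x|)^D$. The Phragmén–Lindelöf theorem in each half plane gives

$$|f(x^*+z)|\le2^{D/2}e^{j+1}(1+|z|)^De^{\pi\kappa|y|}.\tag{4.3}$$

Suppose this happens for a sequence of functions with $k\to\infty$. Put $f_j=f(n+\cdot)$ and define $u_j$ as in Lemma 4.3. Then

$$u_j\le1+\pi\kappa|y|+o(1)\ \text{ on }K,\qquad u_j(z_j)\ge1\ \text{ for some }z_j\to0 .\tag{4.4}$$

**Claim 4.2.** *In (M) and (A) there is a constant $k_0$ with the following property. If $k\ge k_0$, and both $(s,\Lambda)$ and $(\tilde s,\tilde\Lambda)$ have level $k$, then $f=\tilde s-s$ satisfies (4.2).*

Otherwise there is a sequence of counterexamples with $k\to\infty$. Apply the reduction, and let $T_j$ be the part of $(\Lambda\cap\tilde\Lambda)-n$ in $[-Rj,Rj]$. Along a subsequence these separated sets have a profile $\sigma$, which has a bounded density. For every $v\ge0$,

$$v\,1\{t\in\Lambda\cap\tilde\Lambda\}\ge\tfrac12\big(\chi_t(v)+\tilde\chi_t(v)\big).$$

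So (b) gives (4.1) for each $e_i$, and then for all test functions by density.

Take $\varphi$ from Lemma 4.2. By (a), $|f_j|\le2j$ on $T_j$. Lemma 4.3 with $c=0$ now gives $u_j(z_j)\le\varphi(0)+o(1)$. Since $\varphi(0)<1$, this contradicts (4.4).

*General position.* In model (I) an explanation may declare outliers good, and we must show that it gains nothing by doing so. The errors $W_t=Y_t-s(t)$ are i.i.d. and independent of the times.

Fix $(j,n)$ and measure time from $n$. Enumerate the set $\mathcal P_j$ of polynomials $P$ with rational coefficients and degree at most $j^2$ that satisfy

$$|P'(jz)|\le j^{D+1}e^{j(1+\pi\kappa|y|)}\qquad(z\in K).$$

For a set $I_0$ of samples in $[-Rj,Rj]$, let $P_{I_0}$ be the first member of $\mathcal P_j$ with $|P(t)-W_t|\le2j$ on $I_0$. If there is none, let $P_{I_0}=0$.

Call the data *generic at* $(j,n)$ if there are no disjoint sets $I_0,I_1$ of samples in this window, with $|I_1|=\lceil\sqrt j\rceil$, such that

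$$|P_{I_0}(t)-W_t|<e^{-j^{3/4}}|P_{I_0}'(t)|\quad\text{for all }t\in I_1 .\tag{4.5}$$

**Claim 4.3.** *Uniformly in $G$ and $n$, the data fail to be generic at $(j,n)$ with probability at most $\exp\{-(1+o(1))j^{5/4}\}$.*

In the regular design, index the samples by the integers within $Rj+1$ of $n$. In the Poisson design, condition on the number $N$ of samples in the window and index them in random order. In both cases the pairs $(t,W_t)$ are independent, and each $t$ has a bounded density and is independent of $W_t$.

Fix the index sets. Condition on the pairs in $I_0$ and on the errors in $I_1$. By the partial fraction expansion of $P'/(P-W_t)$, inequality (4.5) puts $t$ within $j^2e^{-j^{3/4}}$ of a root of the nonconstant polynomial $P_{I_0}-W_t$. There are at most $j^2$ roots. So (4.5) has probability at most $(Cj^4e^{-j^{3/4}})^{\sqrt j}$ for large $j$. With $N$ indices there are at most $3^N$ pairs of index sets, and $E3^N=e^{O(j)}$. The claim follows.

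**Claim 4.4.** *In (I) there is a constant $k_0$ with the following property. Let $k\ge k_0$, let the data be generic at all $(j,n)$ with $j\ge k$ and $|n|\le e^{j/D}$, and let $(\tilde s,\tilde\Lambda)$ have level $k$. Then the derivative $f$ of $g=\tilde s-s$ satisfies (4.2).*

By Cauchy's estimate $f\in\mathcal B$. Take a sequence of counterexamples, apply the reduction, and measure time from $n$. Let $T_j=\tilde\Lambda\cap[-Rj,Rj]$. Along a subsequence these sets have a profile $\sigma$, which satisfies (4.1) by (b). Take $\varphi$ from Lemma 4.2. By (4.4) we may assume that

$$\max_K(u_j-\varphi)\to m,\qquad 0<m<\infty .$$

Let $S_j$ be the set of $t\in T_j$ with $|g'(t)|>e^{j(\varphi(t/j)+m/2)}$. Suppose $|S_j|=o(j)$ along a subsequence. Then Lemma 4.3, applied to $T_j\setminus S_j$ with $c=m/2$, gives $m\le m/2$, which is false. Hence $|S_j|\ge\delta j$ for some $\delta>0$ and all large $j$.

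The window has length $2Rj$. We can therefore find $\lceil\sqrt j\rceil$ disjoint pairs of points of $S_j$, the members of each pair being a bounded distance apart. Let $I_1$ consist of one point from each pair, and let $I_0=T_j\setminus I_1$. The sets $I_0$ still have profile $\sigma$.

By (a), $|g(t)-W_t|\le j$ on $T_j$. By (4.3) and Cauchy's estimates, the Taylor polynomial of $g$ of degree $j^2$ approximates $g$ on $jK$ to within $e^{O(j)}2^{-j^2}$, and the same holds for the derivatives. After a small change of coefficients it belongs to $\mathcal P_j$ and fits the errors on $I_0$ to within $2j$. So $P=P_{I_0}$ also fits them, and $|g-P|\le3j$ on $I_0$.

Apply Lemma 4.3 to $(g-P)'$, with antiderivative $g-P$, sets $I_0$ and $c=0$. This gives

$$|(g-P)'(jz)|\le e^{j(\varphi(z)+o(1))}\qquad(z\in K).$$

For $t\in I_1$, integrate this bound from the partner of $t$, which lies in $I_0$. Since $\varphi$ is continuous and nonnegative, and $t\in S_j$, we obtain

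$$|P(t)-W_t|\le e^{j(\varphi(t/j)+o(1))},\qquad|P'(t)|\ge\tfrac12e^{j(\varphi(t/j)+m/2)} .$$

For large $j$ this implies (4.5), contradicting genericity.

*Conclusion.* Let $k\ge k_0$. Suppose the true explanation has level $k$ and, in (I), that the data are generic as in Claim 4.4. The chosen explanation then has level $k$ too.

In (M) and (A), Claim 4.2 bounds $\hat s-s$. In (I), Claim 4.4 bounds its derivative, while (a) and (c) at $(k,0)$ give a point $|t|\le k^2$ at which $|\hat s-s|\le2k$. In every case

$$\sup_{[0,1]}|\hat s-s|\le Ck^{2D+2}e^k .$$

By Claims 4.1 and 4.3 this fails with probability at most $e^{-(b-1/D+o(1))k}$, uniformly in the signal and the contamination. Since $b-1/D>2a_0$, Theorem 2.2 follows. ∎

### Proof of the Upper Bound in Theorem 2.1

If $\kappa<\kappa^*$, then $\alpha>1$, and Theorem 2.2 with $a_0>1$ gives a bounded risk. If $0<\alpha\le1$, truncate $\hat s$ at $\pm\sqrt V\log V$. The Gaussian tail of $s$ contributes $o(1)$, so the risk is $O((V\log^2V)^{1-a_0})$ for each $a_0\in(0,\alpha)$. If $\alpha=0$, use $\hat s=0$. ∎

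### Proof of Lemmas 4.1–4.3

*Proof of Lemma 4.1.* We may assume $\int h>0$. Reflecting part of $\omega$ in the real axis does not change $h$, so we may also assume that $\omega$ lives on $\operatorname{Im}\xi\le0$. On the upper half plane put

$$H(z)=\int[\log(z-\xi)-\log z]\,d\omega(\xi).$$

Its real part is the Poisson integral of $h$, so it is positive and nonconstant.

For $\xi\ne0$, the map $z\mapsto1-\xi/z$ sends the upper half plane onto a half plane that omits $0$. Its argument therefore varies by at most $\pi$, and so does $\operatorname{Im}H$. After adding an imaginary constant to $H$, we have $|\operatorname{Im}H|<\pi/2$.

Fix $u>0$. Let $\Psi$ be the bounded harmonic function on this strip whose values on both edges are Huber's function $\psi_u$ of the real part. Thus

$$\Psi(x+i\theta)=\int\frac{\psi_u(x+t)+\psi_u(x-t)}2\,k_\theta(t)\,dt,\qquad k_\theta(t)=\frac{\cos\theta\,\cosh t}{\pi(\cosh^2t-\sin^2\theta)} .$$

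For $x\ge0$ the fraction in the integrand lies between $0$ and $x\wedge u$. It equals $x$ when $|t|\le u-x$. Moreover

$$\int_{-v}^vk_\theta=\frac2\pi\arctan\frac{\sinh v}{\cos\theta}\ge\frac2\pi\arctan\sinh v .$$

Hence $\Psi(x+i\theta)\le x\wedge u$ for $x\ge0$, and

$$\Psi(x+i\theta)\ge\frac{2x}\pi\arctan\sinh(u-x)\qquad(0\le x\le u).$$

The function $\Psi\circ H$ is bounded and harmonic, with boundary values at most $h\wedge u$ a.e. Therefore $\pi Y\,\Psi(H(iY))\le\int(h\wedge u)\,dx$ for all $Y>0$. As $Y\to\infty$, we have $\pi Y\operatorname{Re}H(iY)\to\int h$. It follows that

$$\int(h\wedge u)\,dx\ge\frac2\pi\int_0^u\frac{dt}{\cosh t}\ \int h\,dx .$$

Finally, $\ell(2av)=\int(v\wedge u)\,d\nu(u)$, where $\nu$ is the positive measure with $\nu(u,\infty)=2a\ell'(2au)$. Integrate the last inequality against $\nu$ and use (2.1). ∎

*Proof of Lemma 4.2.* For $F\in C(K)$, let $\mathcal N(F)$ be the infimum of $v(0)$ over continuous superharmonic functions $v$ on the plane with $v\ge F$ on $K$. This functional is sublinear, and $F(0)\le\mathcal N(F)\le\max F$. Take the continuous function

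$$F(z)=\kappa_1\int_{-R}^R\log|z-x|\,dx-p_\sigma(z).$$

By the Hahn–Banach theorem there is a linear functional $\omega\le\mathcal N$ on $C(K)$ with $\omega(F)=\mathcal N(F)$. Since $\omega\le\max$, it is a probability measure. It also satisfies $\int v\,d\omega\le v(0)$ for every continuous superharmonic $v$.

Apply this to truncations of $v(\xi)=-\log|z-\xi|$. We find that $h(z)=\int\log|1-\xi/z|\,d\omega(\xi)$ is nonnegative for $z\ne0$. Outside $K$ it is harmonic, also at infinity, where it vanishes. By the minimum principle $h=0$ outside $K$. In particular $h$ is integrable on $\mathbb R$.

Now use (4.1) with $f=2ah$, together with Lemma 4.1:

$$\mathcal N(F)-F(0)=\kappa_1\int h\,dx-\int h\,d\sigma\le\frac b{2a}<1 .$$

So some continuous superharmonic $v$ satisfies $v\ge F$ on $K$ and $v(0)-F(0)<1$. Put

$$\varphi=v-F+\pi\kappa|y|+(\kappa_1-\kappa)p_* .$$

The required inequalities for $\varphi$ follow from $p_*\ge p_*(0)=0$ and the choice of $R$. Inside $K$, the measure $(2\pi)^{-1}\Delta(\varphi-p_\sigma-v)$ lives on $\mathbb R$ and has density

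$$-\kappa_1+\kappa+(\kappa_1-\kappa)1_{[-1,1]}\le0 .$$

Hence $\varphi-p_\sigma$ is superharmonic there. ∎

*Proof of Lemma 4.3.* Suppose $m=\limsup\max_K(u_j-\varphi)>c$. Replace $\varphi$ by $\varphi-\eta|z|^2$ and $c$ by $c+\eta R^2$, and redefine $m$ accordingly. For small $\eta>0$ the hypotheses and the inequality $m>c$ persist. In addition, $\varphi+\eta|z|^2-p_\sigma$ is now superharmonic.

Pass to a subsequence along which the maxima tend to $m$ and the maximizers $z_j$ tend to a point $z_0$. By the boundary hypothesis, $z_0$ is interior to $K$. Let $B\subset K$ be a small disc of radius $r$ about $z_0$.

Let $t_1<\dots<t_N$ be the points of $T_j$ in $jB$. Let $Q_j$ be the Lagrange polynomial interpolating $F_j$ at these points, with $Q_j=0$ if there are none. For $|z-jz_0|\le2rj$, separation gives

$$\sum_i\prod_{k\ne i}\frac{|z-t_k|}{|t_i-t_k|}\le\sum_i\frac{(3rj/d)^{N-1}}{(i-1)!\,(N-i)!}=\frac{(6rj/d)^{N-1}}{(N-1)!}\le e^{6rj/d}.$$

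So on $jB$, both $|Q_j|$ and (by Cauchy's estimate) $|Q_j'|$ are at most

$$\exp\{j(\max_B\varphi+c+6r/d+o(1))\}.$$

Choose $r$ so small that $\max_B\varphi+c+6r/d<\min_B\varphi+m$.

Put $\tilde f_j=f_j-Q_j$ if $F_j=f_j$, and $\tilde f_j=f_j-Q_j'$ otherwise. Then

$$j^{-1}\log|\tilde f_j(jz)|\le\varphi(z)+m+o(1)\ \text{ on }B,\qquad j^{-1}\log|\tilde f_j(jz_j)|\to\varphi(z_0)+m .$$

In the first case $\tilde f_j$ vanishes at every $t_i$. In the second it vanishes between consecutive $t_i$, by Rolle's theorem. Either way these zeros have profile $\sigma$ restricted to $B$.

Apply Jensen's formula to $\tilde f_j(j\,\cdot)$ on the circle of radius $r/2$ about $z_j$, and let $j\to\infty$. Write $\bar\varphi$ for the mean of $\varphi$ on the circle $|z-z_0|=r/2$. By lower semicontinuity of the sum over the zeros,

$$\bar\varphi-\varphi(z_0)\ge\int\log^+\frac{r/2}{|x-z_0|}\,d\sigma(x).$$

The right side is the mean of $p_\sigma$ on the same circle minus $p_\sigma(z_0)$. Since $\varphi+\eta|z|^2-p_\sigma$ is superharmonic, it is at least $\bar\varphi-\varphi(z_0)+\eta r^2/4$. This is a contradiction. ∎

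Theorems 2.1 and 2.2 are now established.
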